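\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\U}{\mathbf{U}}

\begin{document}

\title{Linear Projections in a Nonlinear World:\\ A Short Proof by Winsorizing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolesár and Plagborg-Møller show that linear local projections onto a shock, or onto a proxy for it, estimate weighted averages of marginal effects however nonlinear the economy may be. I give a simpler proof. The result is elementary for a winsorized shock. If the cutoffs are placed where the regression function is nearly smallest in absolute value, dominated convergence then removes the winsorizing. The argument needs no auxiliary lemma on the tails, and it treats shocks and proxies with any distribution in the same way. It also makes one of the original hypotheses unnecessary: the representation holds whenever its two sides are defined.
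\end{abstract}

\section{Introduction}\label{sec:intro}

Impulse responses are usually estimated by linear regression, although few economists believe that the economy is linear. The main result of \citet{KP}, henceforth KP, justifies this practice. The coefficient in a regression on an observed shock or a valid proxy is a weighted average of the true marginal effects, and the weights are nonnegative for shocks and for monotone proxies (KP, Propositions 1 and 3). Underlying the result is the identity
\begin{equation}\label{eq:main}
E[\alpha(X)g(X)]=\int \omega(x)g'(x)\,dx,\qquad \omega(x)\equiv E[\ind{X\ge x}\alpha(X)],
\end{equation}
where $X$ is the shock, $g$ is the regression function, and $\alpha(X)$ has mean zero (KP, Lemmas 1 and 2).

On a compact interval, \eqref{eq:main} is an exercise. The difficulty is to allow an unbounded shock and a nonsmooth $g$ under weak moment conditions. KP integrate $g'$ outward from a base point $x_0$ and apply Fubini's theorem on each side of it. This requires
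\begin{equation}\label{eq:KP}
E\left[\left|\alpha(X)\int_{x_0}^{X}|g'(x)|\,dx\right|\right]<\infty.
\end{equation}
A second lemma verifies \eqref{eq:KP} by dividing the line into three regions and exchanging integrals again in each tail, under the assumption that $\alpha$ has constant sign there. A third lemma shows that the weights integrate to one.

This paper replaces the three lemmas with one observation. Winsorize $X$ at a point of each tail where $|g|$ is within $1$ of its infimum over that tail. Then \emph{winsorizing raises $|g(X)|$ by at most $1$}. Dominated convergence therefore carries \eqref{eq:main} from compact intervals to arbitrary ones. Condition~\eqref{eq:KP} never arises, the sign of $\alpha$ plays no role, and the normalization of the weights is the special case $g(x)=x$. The complete argument takes two paragraphs (Appendix~\ref{app:key}).

I obtain KP's Propositions 1 and 3 and Lemmas 1 and 2 at full strength, with neither \eqref{eq:KP} nor the sign assumption. An example shows that both can fail while \eqref{eq:main} holds. KP's negative results on heteroskedasticity and non-Gaussianity are separate statements, which I do not revisit.

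\paragraph{Literature.}
The weighted-derivative interpretation of regression is due to \citet{Yitzhaki}, and \citet{RS} brought it to impulse responses. KP's proof extends that of \citet[Lemma 1]{Stein}, and the same argument, under condition~\eqref{eq:KP}, appears in \citet[Lemma 2.1]{Vianna}. For an observed shock, the weight function is the zero-bias density of \citet{GR}, up to centering. In that case $\alpha$ changes sign only once, and placing $x_0$ at the sign change makes Stein's argument about as short as the one given here. This shortcut does not cover general proxies, for which the simplest earlier proof I know is KP's.

Versions of \eqref{eq:main} are also familiar in the literature on Stein's method. \citet[Lemma 2.16]{ERS} obtain one under a boundary condition. \citet[Section 2]{Saumard} derives one from a Hoeffding-type formula and, for linear $\alpha$, extends it by truncation and dominated convergence, again under a boundary condition. The compact case is ordinary integration by parts; see \citet[Lemma A.1]{Yu} for a recent statement. KP themselves winsorize the shock in their Lemma A.1, with $g(x)=x$, to compute integrals of the weights. Taking limits along a well-chosen sequence is an old device as well. What I add is the rule for choosing the cutoffs, which I have not seen applied to this identity.

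\paragraph{Outline.}
Section~\ref{sec:framework} recalls the model, and Section~\ref{sec:shock} states the results for shocks and proxies. Section~\ref{sec:ame} states the general identity and explains why it holds. Section~\ref{sec:concl} concludes. Appendix~\ref{app:compare} compares my hypotheses with KP's, and Appendix~\ref{app:proofs} contains all proofs.

\section{Nonparametric framework}\label{sec:framework}

The setting is KP's. The outcome at horizon $h$ is $Y_{t+h}=\psi_h(X_t,\U_{h,t+h})$, where $\psi_h$ is unknown and the scalar shock $X_t$ is independent of the remaining determinants $\U_{h,t+h}$. By independence, the average structural function
\[
g_h(x)\equiv E[\psi_h(x,\U_{h,t+h})]
\]
is a version of $E[Y_{t+h}\mid X_t=x]$. The slope $g_h'(x)$ of the regression function is thus the marginal causal effect of the shock at $x$.

Throughout, $I\subseteq\mathbb{R}$ is an arbitrary interval, bounded or not. A function is \emph{locally absolutely continuous} on $I$ if it is absolutely continuous on each compact subinterval. An integral \emph{exists} if the positive and negative parts of its integrand do not both have infinite integral. In particular, it exists if the integrand is absolutely integrable or has constant sign.

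\section{Observed shocks and proxies}\label{sec:shock}

\subsection{Identification with observed shocks}

The local projection of $Y_{t+h}$ on $X_t$ has population slope
\[
\beta_h\equiv\frac{\cov(g_h(X_t),X_t)}{\var(X_t)}.
\]
A vector autoregression with the shock ordered first and enough lags has the same estimand \citep{PMW}.

\begin{prop}\label{prop:shock}
Let $X_t$ take values in $I$, with $0<\var(X_t)<\infty$. Let $g_h$ be locally absolutely continuous on $I$, with $E[|g_h(X_t)|(1+|X_t|)]<\infty$. Then
\[
\beta_h=\int_I\omega_X(x)g_h'(x)\,dx,\qquad
\omega_X(x)\equiv\frac{\cov(\ind{X_t\ge x},X_t)}{\var(X_t)},
\]
whenever the integral exists. Moreover:
\begin{enumerate}
\item[(i)] $\omega_X\ge0$ and $\int_I\omega_X(x)\,dx=1$.
\item[(ii)] $\omega_X$ is nondecreasing for $x\le E[X_t]$, nonincreasing for $x\ge E[X_t]$, and tends to $0$ as $x\to\pm\infty$.
\item[(iii)] $\omega_X$ is determined by the distribution of $X_t$ alone.
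\end{enumerate}
\end{prop}

This contains KP's Proposition 1, which takes the integral to be absolutely convergent. As they note, the shock need not be continuously distributed.

\subsection{Identification with proxies}

Suppose that only a proxy $Z_t$ is observed, with $E[Y_{t+h}\mid X_t,Z_t]=g_h(X_t)$. Write $\zeta(x)\equiv E[Z_t\mid X_t=x]$. The estimand of the projection on $Z_t$ is
\[
\tilde\beta_h\equiv\frac{\cov(\zeta(X_t),g_h(X_t))}{\var(Z_t)}.
\]

\begin{prop}\label{prop:proxy}
Let $X_t$ take values in $I$, and let $0<\var(Z_t)<\infty$. Let $g_h$ be locally absolutely continuous on $I$, with $E[|g_h(X_t)|(1+|\zeta(X_t)|)]<\infty$. Then
\[
\tilde\beta_h=\int_I\tilde\omega_Z(x)g_h'(x)\,dx,\qquad
\tilde\omega_Z(x)\equiv\frac{\cov(\ind{X_t\ge x},\zeta(X_t))}{\var(Z_t)},
\]
whenever the integral exists. Moreover:
\begin{enumerate}
\item[(i)] Let $\tilde Z_t=V_{1t}+V_{2t}Z_t$, where $(V_{1t},V_{2t})$ is integrable and independent of $(X_t,Z_t)$, and $0<\var(\tilde Z_t)<\infty$. Then $\tilde\omega_{\tilde Z}=\frac{E[V_{2t}]\var(Z_t)}{\var(\tilde Z_t)}\,\tilde\omega_Z$.
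\item[(ii)] $\tilde\omega_Z(x)\ge0$ if $E[Z_t\mid X_t\ge x]\ge E[Z_t\mid X_t<x]$.
\item[(iii)] $\tilde\omega_Z$ is determined by the distribution of $(X_t,Z_t)$ alone.
\item[(iv)] Let $\zeta$ be nondecreasing, and put $x^*\equiv\inf\{x\in I:\zeta(x)\ge E[Z_t]\}$. Then the inequalities in (ii) hold. The function $\tilde\omega_Z$ is nondecreasing for $x\le x^*$, nonincreasing for $x>x^*$, and tends to $0$ as $x\to\pm\infty$. If $X_t$ has no atoms, it is also continuous, so it peaks at $x^*$ when $x^*$ is finite.
\end{enumerate}
\end{prop}

This contains KP's Proposition 3, which further assumes that $\zeta(x)-E[Z_t]$ has constant sign in each tail. Since the shock is unobserved, that assumption cannot be checked directly, so it is useful to know that it is not needed.

\section{Identification of average marginal effects}\label{sec:ame}

Both propositions are instances of one identity. Time plays no part in it, so I drop the subscripts.

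\subsection{Identification without controls}

\begin{lem}\label{lem:key}
Let $X$ take values in $I$, and let $g$ be locally absolutely continuous on $I$. Suppose that $E[|\alpha(X)|(1+|g(X)|)]<\infty$ and $E[\alpha(X)]=0$, and put $\omega(x)\equiv E[\ind{X\ge x}\alpha(X)]$. Then
\[
E[\alpha(X)g(X)]=\int_I\omega(x)g'(x)\,dx
\]
whenever the integral exists. In particular, the integral is then finite.
\end{lem}

Restricting the integral on the right to $[a,b]$ amounts to winsorizing the argument of $g$ on the left at $a$ and $b$. The only question is therefore whether the left side converges as $[a,b]$ expands. For arbitrary cutoffs this is unclear: if $b$ sits on a narrow spike of $g$, winsorizing assigns the height of the spike to the whole upper tail. But one sequence of cutoffs is enough, and it can be chosen in the valleys of $|g|$. The moment condition in the lemma is then exactly the bound that dominated convergence requires.

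The next example shows that the lemma reaches cases where the double integral in the base-point argument is not absolutely convergent.

\begin{exm}\label{exm:osc}
Let $X$ be standard exponential on $I=[0,\infty)$, and let
\[
g(x)=\sin(\pi e^x),\qquad \alpha(x)=2e^{-x}\sin(\pi e^x)-\pi\cos(\pi e^x).
\]
Both functions are bounded. Lemma~\ref{lem:key} applies, as does Proposition~\ref{prop:proxy} with $Z=\alpha(X)$. Yet $\alpha$ changes sign at arbitrarily large $x$, and \eqref{eq:KP} fails for every $x_0$. Appendix~\ref{app:exm} gives the calculations.
\end{exm}

\subsection{Identification with control variables}

Now let $g$ and $\alpha$ depend also on a vector of controls $\W$, and let $g'$ denote the derivative in $x$. Conditional expectations are computed from a fixed regular conditional distribution of $X$ given $\W$.

\begin{lem}\label{lem:controls}
Suppose that $E[|\alpha(X,\W)|(1+|g(X,\W)|)]<\infty$, and put
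\[
\omega(x,\w)\equiv E[\ind{X\ge x}\alpha(X,\W)\mid\W=\w].
\]
Suppose that, for almost every $\w$, the conditional distribution of $X$ is concentrated on an interval $I_{\w}$, the function $g(\cdot,\w)$ is locally absolutely continuous on $I_{\w}$, and $E[\alpha(X,\W)\mid\W=\w]=0$. Then
\[
E[\alpha(X,\W)g(X,\W)]=E\left[\int_{I_{\W}}\omega(x,\W)g'(x,\W)\,dx\right]
\]
whenever the inner integral exists almost surely.
\end{lem}

Lemmas~\ref{lem:key} and~\ref{lem:controls} contain KP's Lemmas 1 and 2, because their condition~\eqref{eq:KP} implies that the integral exists (Appendix~\ref{app:implies}). The choice $\alpha(X,\W)=X-E[X\mid\W]$ gives the integral representation used in their Proposition 7 on partially linear regression. The hypotheses of Lemma~\ref{lem:controls} are then immediate from those of that proposition, so the tail argument can be dropped from its proof too. The projection algebra in that proof is unchanged.

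\section{Conclusion}\label{sec:concl}

The causal interpretation of linear projections onto shocks and proxies follows from the fundamental theorem of calculus on a compact interval and one passage to the limit. Once the cutoffs are adapted to the regression function, the tails need no separate analysis. Shape restrictions on a proxy still matter for the sign of the weights, but the representation itself does not depend on them.

\appendix

\section{Further results}\label{app:compare}

This appendix only compares hypotheses. Nothing in it is used in Appendix~\ref{app:proofs}.

\subsection{Condition \eqref{eq:KP} implies that the integral exists}\label{app:implies}

Since $E[\alpha(X)]=0$, we have $|\omega(x)|\le E\big[|\alpha(X)|\,|\ind{X\ge x}-\ind{x_0\ge x}|\big]$. Multiply by $|g'(x)|$ and integrate. By Tonelli's theorem, $\int_I|\omega g'|$ is at most the left side of \eqref{eq:KP}. With controls, KP assume \eqref{eq:KP} with a base point $x_0(\W)$, and the same bound applies conditionally on $\W$.

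\subsection{Details for Example~\ref{exm:osc}}\label{app:exm}

The derivative of $e^{-2x}\sin(\pi e^x)$ is $-\alpha(x)e^{-x}$, so $\omega(x)=e^{-2x}\sin(\pi e^x)$ on $I$. Hence $E[\alpha(X)]=\omega(0)=0$ and $|\omega(x)g'(x)|\le\pi e^{-x}$, which verifies the hypotheses of Lemma~\ref{lem:key}. Also, $\alpha(\log k)=(-1)^{k+1}\pi$ for every integer $k\ge1$.

The function $\sin(\pi u)$ has variation $2$ between consecutive integers, so $\int_0^x|g'|\ge2e^x-4$. Furthermore,
\[
E[|\alpha(X)|e^X]=\int_0^\infty|\alpha(x)|\,dx\ge\pi\int_1^\infty\frac{|\cos(\pi u)|}{u}\,du-2=\infty.
\]
As $\alpha$ is bounded, \eqref{eq:KP} fails for $x_0=0$. Any other $x_0$ changes the inner integral by a finite constant, so it fails there as well.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

For $a\le b$ in $I$, let $X_{a,b}\equiv\max\{a,\min\{X,b\}\}$. By the fundamental theorem of calculus,
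\[
g(X_{a,b})=g(a)+\int_a^b\ind{X\ge x}g'(x)\,dx.
\]
Multiply by $\alpha(X)$ and take expectations. The term $g(a)$ drops out, and Fubini's theorem applies because $E[|\alpha(X)|]\int_a^b|g'|<\infty$. Thus
\begin{equation}\label{eq:compact}
E[\alpha(X)g(X_{a,b})]=\int_a^b\omega(x)g'(x)\,dx.
\end{equation}

Let $[c_n,d_n]$ be increasing compact intervals with union $I$. Choose $a_n\in I\cap(-\infty,c_n]$ and $b_n\in I\cap[d_n,\infty)$ at which $|g|$ is within $1$ of its infimum over the respective set. Winsorizing either leaves $X$ unchanged or moves it, within one of these two sets, to the chosen point. Therefore
\[
|g(X_{a_n,b_n})|\le1+|g(X)|.
\]
Put $(a,b)=(a_n,b_n)$ in \eqref{eq:compact} and let $n\to\infty$. Since $X_{a_n,b_n}=X$ eventually, the left side tends to $E[\alpha(X)g(X)]$ by dominated convergence. Since $[c_n,d_n]\subseteq[a_n,b_n]\subseteq I$, the right side tends to $\int_I\omega g'$ by monotone convergence for the positive and negative parts of $\omega g'$. \qed

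\subsection{Proof of Proposition~\ref{prop:shock}}

Take $Z_t=X_t$ in Proposition~\ref{prop:proxy}, so that $\zeta(x)=x$ and $x^*=E[X_t]$. This gives the representation, nonnegativity, (ii), and (iii). In (ii), the nonincreasing range includes $x^*$ because the right side of \eqref{eq:increment} below is nonnegative also at $x=E[X_t]$. Since $\omega_X\ge0$, its integral exists, and the representation with $g_h(x)=x$ gives $\int_I\omega_X=\var(X_t)/\var(X_t)=1$. \qed

\subsection{Proof of Proposition~\ref{prop:proxy}}

The representation is Lemma~\ref{lem:key} with $g=g_h$ and $\alpha(x)=(\zeta(x)-E[Z_t])/\var(Z_t)$.

The properties of the weights follow from the same elementary calculations as in KP. Property (iii) holds by definition, and (i) follows from $E[\tilde Z_t\mid X_t]=E[V_{1t}]+E[V_{2t}]\zeta(X_t)$. For (ii), let $p=P(X_t\ge x)$. If $p\in\{0,1\}$, the weight is zero and there is nothing to compare. Otherwise,
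\begin{equation}\label{eq:sign}
\var(Z_t)\,\tilde\omega_Z(x)=p(1-p)\big(E[Z_t\mid X_t\ge x]-E[Z_t\mid X_t<x]\big).
\end{equation}
For (iv), note that for $x<y$,
\begin{equation}\label{eq:increment}
\tilde\omega_Z(x)-\tilde\omega_Z(y)=E[\ind{x\le X_t<y}\alpha(X_t)],
\end{equation}
which is nonpositive if $y\le x^*$ and nonnegative if $x>x^*$. By dominated convergence and $E[\alpha(X_t)]=0$, the function $\tilde\omega_Z$ tends to $0$ at $\pm\infty$, and it is continuous if $X_t$ has no atoms. The monotonicity and the limits give $\tilde\omega_Z\ge0$, and \eqref{eq:sign} then gives the other inequality in (ii). \qed

\subsection{Proof of Lemma~\ref{lem:controls}}

For almost every $\w$, the hypotheses of Lemma~\ref{lem:key} hold under the conditional distribution of $X$ given $\W=\w$. The inner integral therefore equals the integrable random variable $E[\alpha(X,\W)g(X,\W)\mid\W]$ almost surely. Take expectations. (The cutoffs do not appear in the conclusion of Lemma~\ref{lem:key}, so they need not be chosen measurably in $\w$.) \qed

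\begin{thebibliography}{99}

\bibitem[Ernst et al.(2019)]{ERS}
Ernst, M., G. Reinert, and Y. Swan (2019): ``First Order Covariance Inequalities via Stein's Method,'' arXiv:1906.08372.

\bibitem[Goldstein and Reinert(1997)]{GR}
Goldstein, L., and G. Reinert (1997): ``Stein's Method and the Zero Bias Transformation with Application to Simple Random Sampling,'' \emph{Annals of Applied Probability}, 7, 935--952.

\bibitem[Kolesár and Plagborg-Møller(2025)]{KP}
Kolesár, M., and M. Plagborg-Møller (2025): ``Dynamic Causal Effects in a Nonlinear World: the Good, the Bad, and the Ugly,'' arXiv:2411.10415, version of August 2025, with online supplement.

\bibitem[Plagborg-Møller and Wolf(2021)]{PMW}
Plagborg-Møller, M., and C. K. Wolf (2021): ``Local Projections and VARs Estimate the Same Impulse Responses,'' \emph{Econometrica}, 89, 955--980.

\bibitem[Rambachan and Shephard(2021)]{RS}
Rambachan, A., and N. Shephard (2021): ``When Do Common Time Series Estimands Have Nonparametric Causal Meaning?'' working paper.

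\bibitem[Saumard(2018)]{Saumard}
Saumard, A. (2018): ``Weighted Poincaré Inequalities, Concentration Inequalities and Tail Bounds Related to Stein Kernels in Dimension One,'' arXiv:1804.03926.

\bibitem[Stein(1981)]{Stein}
Stein, C. M. (1981): ``Estimation of the Mean of a Multivariate Normal Distribution,'' \emph{Annals of Statistics}, 9, 1135--1151.

\bibitem[Vianna(2026)]{Vianna}
Vianna, G. (2026): ``When Are Local Projection Weights Optimal?'' arXiv:2612.33892.

\bibitem[Yitzhaki(1996)]{Yitzhaki}
Yitzhaki, S. (1996): ``On Using Linear Regressions in Welfare Economics,'' \emph{Journal of Business \& Economic Statistics}, 14, 478--486.

\bibitem[Yu(2026)]{Yu}
Yu, F. (2026): ``Two Margins in Difference-in-Differences with a Continuous Treatment,'' arXiv:2609.09488.

\end{thebibliography}

\end{document}
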